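\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\CC{\mathcal{C}}
\def\NN{\mathcal{N}}
\def\inte{\operatorname{int}}
\def\cl{\operatorname{cl}}
\def\dist{\operatorname{dist}}
\def\Val{\operatorname{Val}}
\def\GE{\mathcal{G}\mathrm{Eff}}
\def\RE{\mathcal{R}\mathrm{Eff}}

\title{Perturbation of the ordering cone in set-valued optimization:\\ generic stability of values and universality of solution maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Larrouy asked whether set-valued optimization problems remain stable when the ordering cone is perturbed. We answer this question for continuous compact-valued objectives on compact domains, ordered by pointed solid cones of $\R^m$, $m\ge2$. For every such problem, the minimal values and the relaxed minimal solutions depend continuously on the cone outside a meager set, which meets each strictly increasing family of cones in a countable set. The Geoffroy (here, Pareto) minimal solutions do so too if the objective is single-valued. With two points per value this breaks down completely. On any order interval of cones, a set-valued map into a cube, whose values contain the origin, is a coordinate projection of the solution map of a two-valued $C^\infty$ problem if and only if its graph is analytic (Souslin). In particular, one smooth problem can be unstable at every cone of an open set. For problems with convex graph, generic stability holds with one decision variable and fails with two, and with three the dependence on the cone need not be Borel.

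\section{Introduction}

In many applications of set-valued optimization the ordering cone is part of the data. In finance it encodes exchange rates and transaction costs \cite{HHR}, and in decision making it encodes acceptable trade-offs. It is then known only approximately, and one needs to know how the solutions react when it moves.

For vector optimization this question goes back to Tanino and Sawaragi \cite{TS}, who gave sufficient conditions for stability under a varying domination structure. For Kuroiwa's set approach \cite{KUR}, the study of external and internal stability began with Guti\'errez \textit{et al.} \cite{GMMN}. The later literature mostly provides sufficient conditions for stability under perturbation of the objective or the domain (see \cite{ADH,HAN,KL19,PZC}). Generic results in the tradition of Fort \cite{FORT} concern most problems rather than a given one \cite{KL22,YU}. Larrouy \cite{LAR} introduced Geoffroy minimal solutions and the sequential Gamma-cone convergence, and proved stability theorems for a fixed cone. He closed his paper by asking what happens when the cone is perturbed as well, and observed that the topology of the image space then changes with it. The equivalence relation between values changes too. This has no counterpart in vector optimization with pointed cones, and it turns out to be decisive.

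We answer the question for Hausdorff continuous, compact-valued objectives on compact domains and for pointed solid cones of $\R^m$. The answer has two sides. Minimal \emph{values} and \emph{relaxed} minimal solutions behave well: for every problem they are continuous in the cone outside a \emph{thin} set (Theorem \ref{thGeneric}). A thin set is meager, meets each strictly increasing family of cones in a countable set, and is avoided by almost every linear image of a given cone. For single-valued objectives the same is true of minimal solutions.

Our main result, Theorem \ref{thMain}, shows that the minimal solutions of set-valued problems obey no law of this kind. Fix two nested cones. To each cone $C$ between them assign a set $S(C)\subseteq[0,1]^d$ containing the origin. If the graph of $S$ is analytic, for instance Borel, then one problem on $[0,1]^{d+2}$ has, for all these $C$ at once, a solution set that projects exactly onto $S(C)$. Its objective is $F(x)=\{f_1(x),f_2(x)\}$ with $f_1,f_2$ of class $C^\infty$, so it belongs to the class for which descent methods have been designed \cite{BQT}. Analyticity of the graph is also necessary. The theorem is in the spirit of the characterization of excess demand functions in economics \cite{DEB}, and we know of no earlier result of this type for ordering cones. We also determine the number of variables from which convexity of the graph ceases to guarantee generic stability (Theorem \ref{thConvex}).

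Section \ref{S2} sets up the space of cones and the solution concepts. Section \ref{S3} contains the positive results, including one on simultaneous perturbation of all the data. Section \ref{S4} proves the main theorem, Section \ref{S5} treats convex problems, and Section \ref{S6} lists some open questions.

\section{Preliminaries and notations}\label{S2}

\subsection{Background materials}

Let $Z=\R^m$ with $m\geq2$, and let $\B$ be its closed unit ball. We write $\CC$ for the set of closed, convex, pointed cones of $Z$ with nonempty interior. For $C\in\CC$ and nonempty compact sets $A,B\subset Z$, put
\[
A\preceq_C B\iff B\subseteq A+C,\qquad A\prec_C B\iff A+e\preceq_C B\ \text{ for some }e\in\inte C.
\]
Since $A+C$ is closed, $\preceq_C$ is also the large lower preorder of \cite{LAR}. We call $A$ and $B$ \emph{equivalent} if $A+C=B+C$. Minimizing a linear form that is positive on $C\setminus\{0\}$ shows that $A\prec_CB$ excludes $B\preceq_CA$. Upper and lower Painlev\'e--Kuratowski limits are denoted by $\mathrm{Ls}$ and $\mathrm{Li}$.

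\emph{Smooth} means $C^\infty$. We use Whitney's classical fact that every closed subset of a Euclidean space is the zero set of a nonnegative smooth function.

A subset of a Polish space is \emph{analytic} if it is a continuous image of a Borel subset of a Polish space. Every uncountable Polish space has analytic subsets that are not Borel \cite[14.2]{KEC}. Throughout, $P\subset[0,1]$ is the middle-third Cantor set.

\begin{lemma}\label{lemSouslin}
If $A$ is an analytic subset of a nonempty compact metric space $Y$, then $A=h(G)$ for some continuous $h:P\to Y$ and some $G_\delta$ set $G\subseteq P$. If $A$ is nonempty and compact, one can take $G=P$.
\end{lemma}

\begin{proof}
Every nonempty compact metric space is a continuous image of $P$ \cite[4.18]{KEC}, which gives the second claim. In general, $A$ is the projection of a $G_\delta$ subset of $Y\times P$ \cite[14.3]{KEC}. Pull this subset back by a continuous surjection $P\to Y\times P$.
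\end{proof}

\subsection{On the space of ordering cones}

We metrize $\CC$ by the Hausdorff distance between the sets $C\cap\B$. This gives a separable space whose convergence is that of Painlev\'e--Kuratowski. We use two standard facts \cite[Chapter 4]{RW}. The set $\{(v,C)\mid v\in C\}$ is closed. If $C_n\to C$, then each compact subset of $\inte C$ lies in $\inte C_n$ eventually.

Write $C\ll C'$ if $C\setminus\{0\}\subseteq\inte C'$. By these facts, $\ll$ is an open relation. For $C_0\subseteq K$ in $\CC$, put
\[
[C_0,K]:=\{C\in\CC\mid C_0\subseteq C\subseteq K\},\qquad (C_0,K):=\{C\in\CC\mid C_0\ll C\ll K\}.
\]
The first set is compact by Blaschke's selection theorem, and the second is open.

Given $C\in\CC$, choose $e\in\inte C$ and a linear form $\ell$, positive on $C\setminus\{0\}$, with $\ell(e)=1$. The maps $L_tz:=z+(\exp(t)-1)\ell(z)e$ form a one-parameter group, and
\begin{equation}\label{eqFlow}
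L_tC\ll L_sC\quad\text{whenever }s<t.
\end{equation}
Hence $C$ is a limit of cones $C'\ll C$ and of cones $C'\gg C$. In particular, every cone lies in some $(C_0,K)$.

\begin{definition}[Thin sets]
An antichain is a subset of $\CC$ that contains no pair $C\ll C'$. A thin set is a countable union of antichains.
\end{definition}

\begin{proposition}
A thin set $\NN$ is meager and meets each $\ll$-chain in a countable set. For every $C\in\CC$, we have $LC\notin\NN$ for Lebesgue almost every invertible matrix $L$.
\end{proposition}

\begin{proof}
Since $\ll$ is open, the closure of an antichain is an antichain. So we may assume that $\NN$ is a closed antichain. It meets a chain at most once, and has empty interior by \eqref{eqFlow}. Let $E:=\{L\mid LC\in\NN\}$, a closed subset of $GL_m(\R)$. By \eqref{eqFlow}, for each $L$ at most one $t$ satisfies $LL_t\in E$. For a right Haar measure $\mu$, Fubini's theorem gives $\mu(E)=\int_0^1\mu(EL_{-t})\,dt=0$. Finally, $\mu$ is equivalent to Lebesgue measure.
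\end{proof}

\subsection{Minimality concepts}

A \emph{compact problem} is a pair $(F,D)$, where $D$ is a nonempty compact subset of a normed space $X$ and $F$ is a Hausdorff continuous map from $D$ to the nonempty compact subsets of $Z$.

\begin{definition}
We say that $x'$ beats $x$ for $C$ if $F(x')\preceq_CF(x)$ and the two values are not equivalent. The sets of Geoffroy minimal solutions, relaxed minimal solutions and minimal values are
\begin{align*}
\GE(F,C,D)&:=\{x\in D\mid \text{no }x'\in D\text{ beats }x\text{ for }C\},\\
\RE(F,C,D)&:=\{x\in D\mid \text{no }x'\in D\text{ satisfies }F(x')\prec_CF(x)\},\\
\Val(F,C,D)&:=\{F(x)+C\mid x\in\GE(F,C,D)\}.
\end{align*}
\end{definition}

We omit $F$ and $D$ when they are clear. Note that $\GE(C)\subseteq\RE(C)$, and that Geoffroy and Pareto minimality coincide for compact problems. Part $(a)$ below is the usual Zorn argument (compare \cite{HRM}). It shows that Hypothesis $(H)$ of \cite{LAR} holds here for both solution concepts.

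\begin{lemma}\label{lemBasic}
Let $(F,D)$ be a compact problem.
\begin{itemize}
\item[$(a)$] For all $y\in D$ and $C\in\CC$, some $x\in\GE(C)$ satisfies $F(x)\preceq_CF(y)$.
\item[$(b)$] The set $\{(C,x)\mid x\in\GE(C)\}$ is a $G_\delta$ subset of $\CC\times D$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\{(C,x,y)\mid F(x)\preceq_CF(y)\}$ is closed. Indeed, let its elements $(C_n,x_n,y_n)$ converge to $(C,x,y)$, and let $z\in F(y)$. Choose $z_n\in F(y_n)$ with $z_n\to z$, and $w_n\in F(x_n)$ with $z_n-w_n\in C_n$. The sequence $w_n$ has a cluster point $w\in F(x)$, and $z-w\in C$.

Thus the level sets $\Lambda(y):=\{x\mid F(x)\preceq_CF(y)\}$ are nonempty and compact. A chain of level sets has a common point, whose level set is contained in all of them. By Zorn's lemma, $\Lambda(y)$ contains a minimal level set $\Lambda(x)$, and this $x$ satisfies $(a)$.

The set of $(C,x',x)$ such that $x'$ beats $x$ for $C$ is a difference of closed sets, hence $F_\sigma$. Its projection along the compact factor containing $x'$ is $F_\sigma$, which gives $(b)$.
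\end{proof}

\section{Stability results under perturbation of the cone}\label{S3}

\subsection{Simultaneous perturbation of the data}

Fix $C\in\CC$ and $e\in\inte C$. Following \cite{LAR}, $(F_n,D_n)$ \emph{sequentially $\Gamma^C$-converges} to $(F,D)$ if the following conditions hold.
\begin{itemize}
\item Every sequence $x_n\in D_n$ has a cluster point in $D$.
\item If $x_n\in D_n$, $x_n\to x\in D$ and $t>0$, then $F(x)-te\preceq_CF_n(x_n)$ eventually.
\item Every $y\in D$ is the limit of a \emph{recovery sequence} $y_n\in D_n$: for each $t>0$, $F_n(y_n)\preceq_CF(y)+te$ eventually.
\end{itemize}
The second condition then holds along subsequences, since missing terms can be taken from a recovery sequence. Three of the four stability theorems in \cite[Section 4]{LAR} survive a perturbation of the cone. The proof adapts the arguments given there.

\begin{theorem}\label{thJoint}
Let $(F_n,D_n)$ and $(F,D)$ be compact problems whose values lie in one bounded set. Assume that $(F_n,D_n)$ sequentially $\Gamma^C$-converges to $(F,D)$ and that $C_n\to C$ in $\CC$.
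\begin{itemize}
\item[$(a)$] If $x_n\in\RE(F_n,C_n,D_n)$, then every cluster point $x\in D$ of $(x_n)$ lies in $\RE(F,C,D)$.
\item[$(b)$] For each $y\in D$ there are $x_n\in\GE(F_n,C_n,D_n)$ such that every cluster point $x\in D$ satisfies $F(x)\preceq_CF(y)$. So if $y$ is relaxed minimal, $x$ is too. If $y$ is Geoffroy minimal, $x$ is too, and their values are equivalent.
\end{itemize}
\end{theorem}

\begin{proof}
For $R,t>0$ we eventually have $(C\cap R\B)+te\subseteq C_n$ and $(C_n\cap R\B)+te\subseteq C$. Hence, for large $n$ and all $A,B$ inside a given bounded set,
\begin{equation}\label{eqTransfer}
A\preceq_CB\Rightarrow A\preceq_{C_n}B+te,\qquad A\preceq_{C_n}B\Rightarrow A\preceq_CB+te.
\end{equation}
If $(a)$ fails, then $F(y)+4te\preceq_CF(x)$ for some $y\in D$ and $t>0$. Let $y_n$ be a recovery sequence for $y$. Along a subsequence, $F_n(y_n)+2te\preceq_CF_n(x_n)$, so $F_n(y_n)+te\preceq_{C_n}F_n(x_n)$. As $e\in\inte C_n$ eventually, this is a contradiction.

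For $(b)$, take a recovery sequence $y_n$ for $y$. By Lemma \ref{lemBasic}, choose $x_n\in\GE(F_n,C_n,D_n)$ with $F_n(x_n)\preceq_{C_n}F_n(y_n)$. Along a subsequence converging to $x$, \eqref{eqTransfer} eventually gives
\[
F(x)-te\preceq_CF_n(x_n)\preceq_CF_n(y_n)+te\preceq_CF(y)+2te.
\]
It remains to let $t\downarrow0$.
\end{proof}

\subsection{Stability outside a thin set of cones}

From now on only the cone moves. The next lemma adapts the classical proof that a monotone function has countably many jumps.

\begin{lemma}\label{lemThin}
Let $\varphi:\CC\to\R$. Suppose that, for each $\eta>0$, every cone has a neighborhood $O$ such that
\begin{equation}\label{eqAlmost}
\varphi(C')\le\varphi(C'')+\eta\quad\text{for all }C',C''\in O\text{ with }C'\subseteq C''.
\end{equation}
Then the discontinuity points of $\varphi$ form a thin set.
\end{lemma}

\begin{proof}
Consider rationals $a<b$ and members $O$ of a countable base on which \eqref{eqAlmost} holds with $\eta=b-a$. The sets $O\cap\cl\{\varphi<a\}\cap\cl\{\varphi>b\}$ cover the discontinuity points. Suppose that one of them contains $C_1\ll C_2$. Since $\ll$ is open, $O$ contains cones $C'\ll C''$ with $\varphi(C')>b$ and $\varphi(C'')<a$. This contradicts \eqref{eqAlmost}.
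\end{proof}

Fix a separable metric $\mathbf d$ on the nonempty closed subsets of $Z$ that induces Painlev\'e--Kuratowski convergence \cite[Section 4.I]{RW}. Continuity of $\Val$ refers to the Hausdorff distance built on $\mathbf d$. Continuity of $\GE$ and $\RE$ refers to the Hausdorff distance in $D$.

\begin{theorem}[Generic stability]\label{thGeneric}
Let $(F,D)$ be a compact problem.
\begin{itemize}
\item[$(a)$] The maps $\Val$ and $\RE$ are continuous at every cone outside a thin set. If $F$ is single-valued, so is $\GE$.
\item[$(b)$] Let $C_n\to C$ in $\CC$. If $C_n\supseteq C$ for all $n$, then $\Val(C_n)\to\Val(C)$. If $C_n\subseteq C$ for all $n$, then $\RE(C_n)\to\RE(C)$.
\end{itemize}
\end{theorem}

\begin{proof}
The map $(x,C)\mapsto F(x)+C$ is $\mathbf d$-continuous, because $F$ is continuous with compact values. As $D$ is compact, for each $\eta>0$ every cone has a neighborhood $O$ such that $\mathbf d(F(x)+C',F(x)+C'')\le\eta$ for all $x\in D$ and $C',C''\in O$.

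Let $C'\subseteq C''$ belong to $O$, and let $x''\in\GE(C'')$. Choose $x'\in\GE(C')$ with $F(x')\preceq_{C'}F(x'')$. This relation also holds for $C''$, so $F(x')+C''=F(x'')+C''$ by the minimality of $x''$. Therefore
\begin{equation}\label{eqValues}
\text{every element of }\Val(C'')\text{ is within }\eta\text{ of an element of }\Val(C').
\end{equation}
Thus Lemma \ref{lemThin} applies to $C\mapsto\dist(A,\Val(C))$ for every nonempty closed $A$. Let $A$ run through a countable dense family, let $C$ avoid the resulting thin set, and let $C_n\to C$. The $1$-Lipschitz functions $\dist(\cdot,\Val(C_n))$ converge to $\dist(\cdot,\Val(C))$ on a dense set. So they converge uniformly on the compact family of all sets $F(x)+C_n$ and $F(x)+C$. This is Hausdorff convergence.

The set $\RE(C)$ decreases when $C$ increases, so the same argument applies to the functions $\dist(x,\RE(C))$. If $F=\{f\}$, then $x'$ beats $x$ exactly when $f(x)-f(x')\in C\setminus\{0\}$, so $\GE(C)$ decreases too. This proves $(a)$.

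For $(b)$, apply Theorem \ref{thJoint} with $(F_n,D_n)=(F,D)$. Its second part gives $\dist(A,\Val(C_n))\to0$ for $A\in\Val(C)$, uniformly since $\Val(C)$ is totally bounded. If $C_n\supseteq C$, then \eqref{eqValues} gives the opposite estimate. If $C_n\subseteq C$, then $\RE(C)\subseteq\RE(C_n)$, and the first part of Theorem \ref{thJoint} completes the proof.
\end{proof}

\section{Universality of the Geoffroy solution map}\label{S4}

\subsection{The realization theorem}

For set-valued objectives, $\GE(C)$ is not monotone in $C$. The following example is the seed of our construction.

\begin{example}\label{exTests}
Let $v\neq0$. A point with value $\{-v\}$ beats a point with value $\{0\}$ if and only if $v\in C$. A point with value $\{0,v\}$, or $[0,v]$, beats it if and only if $v\notin C$.
\end{example}

Countably many comparisons of these two kinds determine a cone. We shall run them at every point of a Cantor set without interference between different points.

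\begin{theorem}[Universality]\label{thMain}
Let $C_0\subseteq K$ belong to $\CC$, and let $d\ge1$. For each $C\in[C_0,K]$, let $S(C)$ be a subset of $[0,1]^d$ containing $0$. The following assertions are equivalent.
\begin{itemize}
\item[$(i)$] The graph $\{(C,x)\mid x\in S(C)\}$ is analytic.
\item[$(ii)$] There are a compact problem $(F,D)$ and a continuous map $\pi:D\to[0,1]^d$ such that
\[
\pi\big(\GE(F,C,D)\big)=S(C)\quad\text{for all }C\in[C_0,K].
\]
\item[$(iii)$] Assertion $(ii)$ holds with $D=[0,1]^{d+2}$, with $\pi$ the projection onto the first $d$ coordinates, and with $F=\{f_1,f_2\}$ for two smooth maps $f_1,f_2:D\to Z$.
\end{itemize}
In $(iii)$, the pair $\{f_1,f_2\}$ may be replaced by the segment $[f_1,f_2]$.
\end{theorem}

The core of the proof is a problem on the square in which each point of a Cantor set is minimal for at most one, prescribed, cone.

\begin{proposition}\label{propCore}
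Let $\Gamma:P\to[C_0,K]$ be continuous and let $G\subseteq P$ be a $G_\delta$ set. There are smooth maps $f_1,f_2:[0,1]^2\to Z$ with the following property. For $F_0=\{f_1,f_2\}$ or $F_0=[f_1,f_2]$, for $y\in P$ and for $C\in[C_0,K]$,
\[
(y,0)\in\GE(F_0,C,[0,1]^2)\iff y\in G\ \text{ and }\ C=\Gamma(y).
\]
\end{proposition}

\begin{proof}
Fix $e\in\inte C_0$, a linear form $\ell$ that is positive on $K\setminus\{0\}$, and a unit vector $u\in\ker\ell$. Then $\pm u\notin K$. The set $H:=\{\ell>0\}\cup\{0\}$ contains $K$. Applying $\ell$ shows that
\begin{equation}\label{eqStar}
\text{if a finite sum of elements of $H$ equals $\tau u$, then all its terms vanish and }\tau=0.
\end{equation}
Choose a countable dense subset $W$ of $\{\ell>0\}$, and a vector $v^\circ\notin K$ near $u$ with $\ell(v^\circ)>0$. An \emph{interval of level $j$} is one of the $2^j$ closed intervals of length $3^{-j}$ in the construction of $P$. A \emph{gap of level $j$} is a component of $[0,1]\setminus P$ of length $3^{-j}$.

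\smallskip\noindent\textbf{Step 1.} We list the comparisons to be made. A \emph{test} is a pair $(Q,v)$ with $Q\subseteq P$ compact and $\ell(v)>0$.
\begin{itemize}
\item For $v\in W$, the set $\{y\mid v\notin\Gamma(y)\}$ is open in $P$. Write it as a countable union of sets $Q=I\cap P$, with $I$ an interval of some level. These pairs $(Q,v)$ are the tests of the \emph{first kind}.
\item For $v\in W$, write the open set $\{y\mid v\in\inte\Gamma(y)\}$ as a countable union of compact sets $Q$, and take the pairs $(Q,v)$. Write also $P\setminus G$ as a countable union of compact sets $Q$, and take the pairs $(Q,v^\circ)$. All these are the tests of the \emph{second kind}.
\end{itemize}
Enumerate all the tests as $(Q_k,v_k)$, $k\ge1$.

\smallskip\noindent\textbf{Step 2.} We map $P$ onto a very sparse subset of the line. Let $\psi\ge0$ be smooth, supported in $(1/3,2/3)$, with integral $1$. Define $b$ by $b(0)=0$ and
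\[
b'(y)=\sum_{i\ge1}\ \sum_{p}4^{-i^2}3^i\,\psi\big(3^i(y-p)\big),
\]
where $p$ runs through the left endpoints of the gaps of level $i$. The series converges with all its derivatives. So $b$ is smooth, nondecreasing, and injective on $P$. It increases by $4^{-i^2}$ across the middle third of each gap of level $i$, and it is constant on each outer third.

Put $\omega_j:=4^{-j^2-j}$. Let $J$ be an interval of level $j$, and let $J^+$ be its $3^{-j-1}$-neighborhood in $[0,1]$. For $y'\in J^+$ and $y\in P$ we have
\begin{equation}\label{eqGap}
|b(y)-b(y')|\le4^{-j}\omega_j\ \text{ if }y\in J,\qquad |b(y)-b(y')|\ge4^{j}\omega_j\ \text{ if }y\notin J.
\end{equation}
Indeed, the gaps adjacent to $J$ have level at most $j$, so $J^+$ does not enter their middle thirds. The oscillation of $b$ on $J^+$ is therefore $\sum_{i>j}2^{i-j-1}4^{-i^2}\le2\cdot4^{-(j+1)^2}$. If $y\notin J$, one of these middle thirds separates $y$ from $y'$, and the difference is at least $4^{-j^2}$.

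\smallskip\noindent\textbf{Step 3.} We define the objective. Take smooth functions $\lambda_k:[0,1]\to[0,1]$ with disjoint supports in $(0,1)$, and points $s_k$ with $\lambda_k(s_k)=1$. We set
\[
f_i(y,s):=b(y)u+\sum_kh_{i,k}(y,s),\qquad i=1,2,
\]
where the maps $h_{i,k}$, defined next, vanish when $\lambda_k(s)=0$.

For a test of the second kind, let $\varphi_k\ge0$ be smooth with zero set $Q_k$, and put
\[
h_{1,k}:=\varepsilon_k\lambda_k(s)\varphi_k(y)e,\qquad h_{2,k}:=h_{1,k}+\varepsilon_k\lambda_k(s)v_k.
\]
Here $\varepsilon_k>0$ is so small that both maps have $C^k$ norm at most $2^{-k}$.

For a test of the first kind, take a smooth path $c_k:[0,1]\to C_0\cup(C_0-v_k)$ with $c_k(0)=0$ and $c_k(1)=-v_k$. One such path is $Mr(1-r)e-\zeta(r)v_k$, where $M$ is large and $\zeta:[0,1]\to[0,1]$ is smooth, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Since $Q_k$ is compact and $\pm u\notin K$, all large $j$ satisfy
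\begin{equation}\label{eqSafe}
v_k+\tau u\notin\Gamma(y)\ \text{ if }y\in Q_k\text{ and }|\tau|\le4^{-j},\qquad v_k+\tau u\notin K\ \text{ if }|\tau|\ge4^j.
\end{equation}
For large $j$, the set $Q_k$ is also the union of the sets $J\cap P$ over a family $\mathcal J_k$ of intervals of level $j$. Rescaling a fixed bump function gives a smooth $\kappa_k:[0,1]\to[0,1]$, equal to $1$ on these intervals and to $0$ outside the corresponding sets $J^+$, with derivatives of order $N$ of size $O(3^{jN})$. Put
\[
h_{1,k}=h_{2,k}:=\omega_j\,c_k\big(\kappa_k(y)\lambda_k(s)\big).
\]
For fixed $k$, its $C^k$ norm is $O(\omega_j3^{jk})$ as $j\to\infty$. Fix $j=j_k$ so large that all of the above holds and this norm is at most $2^{-k}$.

The maps $f_1,f_2$ are then smooth, and $F_0(y,0)=\{b(y)u\}$.

\smallskip\noindent\textbf{Step 4.} Suppose that $y\in P$ and that $(y,0)$ is Geoffroy minimal for $C$. If $y\in Q_k$, then $F_0(y,s_k)-b(y)u$ equals $\{-\omega_{j_k}v_k\}$ for a test of the first kind. It equals $\{0,\varepsilon_kv_k\}$ or $[0,\varepsilon_kv_k]$ for a test of the second kind. By Example \ref{exTests}, $v_k\notin C$ in the first case and $v_k\in C$ in the second. As $v^\circ\notin C$, we get $y\in G$. We also get
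\[
W\cap C\subseteq\Gamma(y)\quad\text{and}\quad W\cap\inte\Gamma(y)\subseteq C.
\]
Both cones are the closures of their interiors, in which $W$ is dense. Hence $C=\Gamma(y)$.

\smallskip\noindent\textbf{Step 5.} Conversely, let $y\in G$ and $C=\Gamma(y)$, and suppose that $b(y)u\in F_0(y',s')+C$. We must show that $F_0(y',s')\subseteq b(y)u+C$. If all $\lambda_k(s')$ vanish, this follows from \eqref{eqStar}. Otherwise $\lambda_k(s')>0$ for exactly one $k$.

Assume that the $k$th test is of the second kind. Then \eqref{eqStar} gives $\varphi_k(y')=0$ and $b(y')=b(y)$. So $y'\in Q_k\subseteq P$, and $y'=y$ by injectivity. Since $y\in G\cap Q_k$, this test does not come from $P\setminus G$. Hence $v_k\in\inte\Gamma(y)\subseteq C$, and the inclusion follows.

Assume that it is of the first kind. Then $F_0(y',s')=\{b(y')u+\omega_jc\}$, where $j=j_k$ and $c$ lies on the path $c_k$. If $c\in C_0$, then \eqref{eqStar} shows that this value is $\{b(y)u\}$. If $c\notin C_0$, then $c\in C_0-v_k$ and $\kappa_k(y')>0$. Thus $y'\in J^+$ for some $J\in\mathcal J_k$, and
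\[
v_k+\tau u\in C\subseteq\Gamma(y)\subseteq K,\qquad\text{where }\tau:=\big(b(y)-b(y')\big)/\omega_j.
\]
By \eqref{eqGap}, either $y\in J\cap P\subseteq Q_k$ and $|\tau|\le4^{-j}$, or $|\tau|\ge4^j$. Both contradict \eqref{eqSafe}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
Clearly $(iii)$ implies $(ii)$, and $(ii)$ implies $(i)$ by Lemma \ref{lemBasic}$(b)$. Assume $(i)$. By Lemma \ref{lemSouslin}, the graph of $S$ is the image of a $G_\delta$ set $G\subseteq P$ under a continuous map $(\Gamma,\xi):P\to[C_0,K]\times[0,1]^d$. Let $F_0$ be given by Proposition \ref{propCore}. Take a smooth function $\beta\ge0$ on $D=[0,1]^d\times[0,1]^2$ whose zero set is the compact set
\[
\big(\{0\}\times[0,1]^2\big)\cup\{(\xi(y),y,0)\mid y\in P\},
\]
and put $F(x,y,s):=F_0(y,s)+\beta(x,y,s)e$.

If $\beta(x,y,s)>0$, then $F(0,y,s)\prec_CF(x,y,s)$, so $(x,y,s)$ is not even relaxed minimal. Moreover, any point that it beats is beaten by $(0,y,s)$. Hence a zero $(x,y,s)$ of $\beta$ is Geoffroy minimal for $F$ if and only if $(y,s)$ is Geoffroy minimal for $F_0$. Since $F_0$ has minimal solutions,
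\[
\pi\big(\GE(F,C,D)\big)=\{0\}\cup\{\xi(y)\mid y\in G,\ \Gamma(y)=C\}=S(C).\qedhere
\]
\end{proof}

\subsection{Consequences for stability}

The first consequence shows that the last assertion of Theorem \ref{thGeneric}$(a)$ fails as soon as the values have two points.

\begin{corollary}[A nowhere stable problem]\label{corNowhere}
Let $C_0\ll K$. There is a problem as in Theorem \ref{thMain}$(iii)$, with $D=[0,1]^3$, that has the following property. For every $C\in(C_0,K)$ and every compact $T\subseteq[0,1]$ containing $0$, there are cones $C_n\to C$ with $\pi(\GE(C_n))\to T$. They can be chosen all $\ll C$, or all $\gg C$. At every $C\in(C_0,K)$, each of the inclusions
\[
\mathrm{Ls}\,\GE(C_n)\subseteq\cl\GE(C),\qquad\GE(C)\subseteq\mathrm{Li}\,\GE(C_n)
\]
fails for some sequence $C_n\to C$.
\end{corollary}

\begin{proof}
The space $(C_0,K)$ is separable and has no isolated point, so it contains pairwise disjoint countable dense sets $\mathcal Q_1,\mathcal Q_2,\dots$. Let $T_1,T_2,\dots$ list the finite sets of rationals in $[0,1]$ that contain $0$ and another point. Apply Theorem \ref{thMain} with $S=T_i$ on $\mathcal Q_i$ and $S=\{0,1\}$ elsewhere; this graph is Borel. Each $T$ is a limit of sets $T_i$. The open sets $\{C'\mid C'\ll C\}$ and $\{C'\mid C'\gg C\}$ accumulate at $C$, so the required sequences exist. Finally, $S(C)$ is finite and differs from $\{0\}$. Thus $T=[0,1]$ defeats the first inclusion, by compactness of $D$, and $T=\{0\}$ defeats the second.
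\end{proof}

The construction also shows that, for solution sets, the exceptional sets of Theorem \ref{thGeneric} cannot be made smaller.

\begin{corollary}
For every thin set $\NN\subseteq(C_0,K)$ there is a smooth single-valued problem on $[0,1]^3$ for which $\GE$ and $\RE$ are discontinuous at every cone of $\NN$.
\end{corollary}

\begin{proof}
Cover $\NN$ by closed antichains $\NN_i\subseteq[C_0,K]$, $i\ge1$, and put
\[
S(C):=\{0\}\cup\{1/i\mid C\subseteq C'\text{ for some }C'\in\NN_i\}.
\]
This map is decreasing and has a compact graph. Repeat the construction with $G=P$ and with the tests of the first kind only, so that $f_1=f_2$. If $C\subseteq\Gamma(y)$, Step 5 shows that $(y,0)$ is Geoffroy minimal. Otherwise some $v\in W\cap\inte C$ lies outside $\Gamma(y)$, and a corresponding test shows that $(y,0)$ is not relaxed minimal. So $\GE(C)$ and $\RE(C)$ both project onto $\{0\}\cup\{\xi(y)\mid C\subseteq\Gamma(y)\}=S(C)$. If $C\in\NN\cap\NN_i$, then $1/i\in S(C)$, while $1/i\notin S(C'')$ whenever $C\ll C''\subseteq K$. Such cones $C''$ accumulate at $C$, and $1/i$ is isolated in $\{0,1,1/2,\dots\}$.
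\end{proof}

\section{Stability results for convex problems}\label{S5}

A compact problem is \emph{convex} if the graph of $F$ is convex. Then $x\mapsto\min\ell(F(x))$ is convex and continuous for every linear form $\ell$. By separation, as in Jahn's vectorization \cite{JAHN},
\begin{equation}\label{eqSupport}
F(x')\preceq_CF(x)\iff\min\ell(F(x'))\le\min\ell(F(x))\ \text{ for all }\ell\text{ in the dual cone }C^*.
\end{equation}
Our counterexamples have values in $\R^2$. Put $\ell_\theta(z):=\theta z_1+z_2$ and
\[
C_{r,t}:=\{z\in\R^2\mid\ell_\theta(z)\ge0\text{ for all }\theta\in[r,t]\},\qquad r\in[-4,-3],\ t\in[1,2].
\]
These cones form the interval $\mathcal I:=[C_{-4,2},C_{-3,1}]$, which has nonempty interior in $\CC$.

\begin{theorem}[Convex problems]\label{thConvex}
\leavevmode
\begin{itemize}
\item[$(a)$] For a convex problem with $D=[0,1]$ and any $m\ge2$, the map $\GE$ is continuous outside a thin set.
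\item[$(b)$] Let $m=2$ and $A\subseteq[1,2]$. Assume that $A$ is $G_\delta$ and $N=2$, or that $A$ is analytic and $N=3$. There is a Lipschitz convex problem on a box of $\R^N$, with last variable $w\in[0,1]$, such that for all $C_{r,t}\in\mathcal I$ the projection of $\GE(C_{r,t})$ on the $w$-axis is $[0,1]$ if $t\in A$ and $\{0\}$ if $t\notin A$.
\end{itemize}
\end{theorem}

Taking for $A$ the irrational numbers in $[1,2]$ gives a convex problem in two variables whose solution map is discontinuous at every cone of $\mathcal I$. With three variables, the set of cones for which some solution has $w>0$ need not be Borel. The proof uses two lemmas.

\begin{lemma}\label{lemLift}
Let $D$ be a compact box, and let $f:D\times[-4,2]\to\R$ have a Lipschitz gradient and be convex in its first argument. There is a Lipschitz convex problem $(F,D)$ such that $F(x')\preceq_{C_{r,t}}F(x)$ if and only if $f(x',\cdot)\le f(x,\cdot)$ on $[r,t]$.
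\end{lemma}

\begin{proof}
For large $M$, the function $g(x,\theta):=f(x,\theta)-M\theta^2$ is concave in $\theta$. With $R:=\max|\partial_\theta g|$, put
\[
F(x):=\Big\{z\ \Big|\ |z_1|\le R,\ \max_{\theta\in[-4,2]}\big(g(x,\theta)-\theta z_1\big)\le z_2\le\max|g|+4R\Big\}.
\]
This map is Lipschitz and has a compact convex graph. We have $\ell_\theta\ge g(x,\theta)$ on $F(x)$. The slope and the intercept of the tangent to $g(x,\cdot)$ at $\theta$ give a point of $F(x)$ where equality holds. Now apply \eqref{eqSupport}.
\end{proof}

\begin{lemma}\label{lemConv}
On a compact box with variables $x=(a,a')$, let $\varphi(a)$ be of class $C^2$, and let $\rho(x)\ge0$ be convex and of class $C^2$. Then $\varphi^2\rho^2+M|a|^2$ is convex for some $M$ depending only on bounds for $\rho$ and for the $C^2$ norm of $\varphi$.
\end{lemma}

\begin{proof}
Along any line,
\[
(\varphi^2\rho^2)''=2(\varphi\rho'+2\varphi'\rho)^2+2\varphi^2\rho\rho''+\big(2\varphi\varphi''-6(\varphi')^2\big)\rho^2.
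\]
The first two terms are nonnegative. The last is bounded in absolute value by a constant times the squared speed of $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thConvex}]
We prove $(a)$. Let $[p_\ell,q_\ell]$ be the set of minimizers of $x\mapsto\min\ell(F(x))$. This function is strictly decreasing to the left of that interval and strictly increasing to its right. Put $\alpha(C):=\inf_{\ell\in C^*}q_\ell$ and $\gamma(C):=\sup_{\ell\in C^*}p_\ell$. If $\gamma\le\alpha$, then by \eqref{eqSupport} $\GE(C)$ is the set $[\gamma,\alpha]$ of common minimizers. Suppose that $\alpha<\gamma$. Any move from a point of $(\alpha,\gamma)$ increases one of the functions, so such a point is minimal. Points left of $\alpha$ are beaten by $\alpha$, and points right of $\gamma$ are beaten by $\gamma$. In both cases $\cl\GE(C)$ is the segment with endpoints $\alpha(C)$ and $\gamma(C)$. As $\alpha$ and $-\gamma$ are nondecreasing in $C$, Lemma \ref{lemThin} gives $(a)$. We prove $(b)$ in three steps.

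\smallskip\noindent\textbf{Step 1.} If $N=2$, put $\Sigma:=\{0\}$ and $G:=A\times\{0\}$. If $N=3$, put $\Sigma:=[0,1]$, write $A=h(G_0)$ by Lemma \ref{lemSouslin}, and put $G:=\{(h(\sigma),\sigma)\mid\sigma\in G_0\}$. In both cases $G$ is a $G_\delta$ subset of $[1,2]\times\Sigma$ that projects onto $A$. Let $E_0:=\cl G$, and write $E_0\setminus G$ as the union of compact sets $E_1\subseteq E_2\subseteq\cdots$. Then
\begin{equation}\label{eqSections}
\{\theta\mid(\theta,\sigma)\in E_k\}\ \text{ has empty interior for all }k\ge1\text{ and }\sigma\in\Sigma.
\end{equation}
Indeed, this set lies in $\cl A\setminus A$ if $N=2$, and has at most one point if $N=3$. For $k\ge0$, let $\varphi_k$ be a smooth function on $\R^2$ with zero set $E_k$.

\smallskip\noindent\textbf{Step 2.} Let $D:=[0,2]\times\Sigma\times[0,1]$, with points $x=(\tau,\sigma,w)$. For $k\ge1$, the function
\[
\rho_k(x,\theta):=\frac{(\theta-\tau-2^{-k})_+^3}{2-w}
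\]
is of class $C^2$ and convex in $x$. It is strictly increasing in $w$ wherever it is positive. Define
\[
p(x):=\tau^2+\sigma^2+\varepsilon_0\,\varphi_0(\tau,\sigma)^2w^2,\qquad
q(x,\theta):=(\tau-\theta)_+^2+\sigma^2+\sum_{k\ge1}\varepsilon_k\,\varphi_k(\theta,\sigma)^2\rho_k(x,\theta)^2.
\]
Choose the numbers $\varepsilon_k>0$ so small that the series converges in $C^2$, that $p$ and all $q(\cdot,\theta)$ are convex (Lemma \ref{lemConv}), and that
\begin{equation}\label{eqSmall}
\sum_{k\ge1}\varepsilon_k\,\max|\partial_\theta\varphi_k|^2\,\max\rho_k^2\le1,
\end{equation}
with maxima over $D\times[-4,2]$.

Take smooth functions $\chi_1,\chi_2,\chi_3$ as follows: $\chi_1$ is supported in $(-3,-2)$ and takes both signs; $\chi_2\ge0$ is nonzero and supported in $(-2,-1)$; $\chi_3\ge0$ vanishes exactly on $(-\infty,-1]$. Apply Lemma \ref{lemLift} to
\[
f(x,\theta):=\chi_1(\theta)\sigma+\chi_2(\theta)p(x)+\chi_3(\theta)q(x,\theta).
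\]
For $C=C_{r,t}$, we obtain
\[
F(x')\preceq_CF(x)\iff\sigma'=\sigma,\quad p(x')\le p(x),\quad q(x',\cdot)\le q(x,\cdot)\text{ on }[-1,t].
\]

\smallskip\noindent\textbf{Step 3.} Let $(t,\sigma)\in G$ and $x=(t,\sigma,w)$, with any $w\in[0,1]$. Suppose that $F(x')\preceq_CF(x)$. Then $\sigma'=\sigma$ and $q(x',t)\le q(x,t)=\sigma^2$. Since $\varphi_k(t,\sigma)\ne0$ for all $k\ge1$, this forces $t-2^{-k}\le\tau'\le t$ for all $k$, so $\tau'=t$. As $\varphi_0(t,\sigma)=0$, the values at $x$ and $x'$ are equivalent. Thus $x$ is minimal, which settles the case $t\in A$.

Conversely, let $x=(\tau,\sigma,w)$ be minimal with $w>0$. We show that $(t,\sigma)\in G$. We have $F(\tau,\sigma,0)\preceq_CF(x)$, so these values are equivalent. Equality for $p$ gives $(\tau,\sigma)\in E_0$. Equality for $q$ gives $(\theta,\sigma)\in E_k$ whenever $\tau+2^{-k}<\theta\le t$. By \eqref{eqSections}, it follows that $\tau\ge t$. If $\tau>t$, then $(t,\sigma,0)$ beats $x$. Hence $\tau=t$.

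Suppose that $(t,\sigma)\in E_j$ for some $j\ge1$, and let $x':=(t-2^{-j},\sigma,0)$. Then $p(x')<p(x)$. We claim that
\[
q(x',\theta)\le(t-\theta)^2+\sigma^2=q(x,\theta)\quad\text{for all }\theta\in[-1,t].
\]
For $\theta\le t-2^{-j}$ the series vanishes, and the claim is clear. For $t-2^{-j}<\theta\le t$, the first term of $q(x',\theta)$ vanishes, and so do the terms with $k\le j$. For $k>j$ we have $\varphi_k(t,\sigma)=0$, so $|\varphi_k(\theta,\sigma)|\le(t-\theta)\max|\partial_\theta\varphi_k|$. Now \eqref{eqSmall} gives the claim. Thus $x'$ beats $x$, a contradiction.

So $(t,\sigma)\in E_0\setminus\bigcup_{j\ge1}E_j=G$, and $t\in A$. Since $\GE(C)$ is nonempty, its projection is $\{0\}$ when $t\notin A$.
\end{proof}

\section{Conclusion and open questions}\label{S6}

For compact problems, the effect of perturbing the cone depends on what is observed. Minimal values and relaxed minimal solutions are stable outside a thin set of cones. Internal stability in the sense of \cite{LAR}, which identifies equivalent values, holds at every cone. In contrast, on an order interval of cones the projected Geoffroy solution sets can follow any rule with analytic graph, apart from one fixed base point. Neither smoothness nor convexity guarantees their stability at even one cone of such an interval.

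Our positive results require compact values and pointed cones in finite dimension, whereas \cite{LAR} allows unbounded values in a normed space. We do not know for which classes of unbounded values Theorem \ref{thGeneric} remains true.

The proof of Theorem \ref{thMain} relies on functions that are flat on a Cantor set. It would be useful to know whether $\GE$ is continuous at a generic cone when $F=\{f_1,\dots,f_k\}$ with real-analytic maps $f_i$.

Finally, we leave open whether the dependence on the cone is always Borel for convex problems in two variables.

\end{document}
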